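# THE TOPOLOGICAL GRADIENT AND THE GLOBAL MINIMUM OF THE REFLECTED ENERGY IN A WAVEGUIDE JUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the energy reflected by a planar Helmholtz junction by inserting Dirichlet obstacles. The frequency is fixed, the input satisfies a single-mode port condition, obstacles are allowed anywhere in the junction, and only well-posed designs which are not totally reflecting are considered. We prove that the input admittances of the relaxed designs form a convex set. This set and the least reflection are given exactly by a one-parameter family of convex quadratic problems. If the medium is absorbing, or if $k^2$ lies below the first Dirichlet eigenvalue, then a nonnegative topological gradient and one more first-order inequality imply global optimality, and a descent algorithm converges to the global minimum. For the remaining lossless junctions, the same conditions are sufficient for bounded densities and for obstacles with connected complement, and the algorithm converges to perfect transmission once a uniform background has been inserted.

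**Key words.** topological optimization, topological gradient, global optimality, hidden convexity, Helmholtz equation, waveguides

**AMS subject classifications.** 49Q10, 49Q12, 49K20, 78A50, 35J05

## 1. Introduction.

A shape produced by a descent method is usually known to be good only in comparison with its neighbors. This is a serious limitation for wave problems, where the cost oscillates with the position of every obstacle and many local minima are to be expected.

The topological gradient [18, 19, 11] measures the effect of one small hole. For the planar Helmholtz equation, Samet, Amstutz, and Masmoudi [17] proved that a Dirichlet hole $B(x,\varepsilon)$ changes a cost function by

$$\frac{2\pi}{|\log\varepsilon|}\,g(x)+o\Big(\frac1{|\log\varepsilon|}\Big),\qquad g=\Re(u\overline p),\tag{1.1}$$

where $u$ and $p$ are the direct and adjoint states. They designed waveguide junctions by placing metal where $g$ has the favorable sign. In their experiments, one or two iterations reduced the loss from about 90% to about 2% or less. Formula (1.1) gives no information on large obstacles, so it does not say whether such a method finds the best design.

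Few global results are available. The conditions of Buttazzo and Dal Maso [2] are necessary conditions. For the Laplace equation with nonnegative data, Chipot and Dal Maso [5] showed that the relaxed states form a convex set. This relies on a maximum principle which complex oscillating fields do not satisfy. Pechen and Tannor [16] proved that one-dimensional transmission has no traps when the potential may have either sign. Trivedi [20] proved global convergence of gradient descent for finite-dimensional design problems under nonresonance and scaling assumptions. Lagrange duality and semidefinite relaxation give computable bounds in wave design [1, 12], but these are not attained in general [3].

In this paper, the cost is the reflected energy $j=|R|^2$ at one frequency, and metal may be placed anywhere in a junction of arbitrary shape and size. For a closed lossless junction, $j$ is the relative loss considered in [17]. Our model differs from theirs at the input, where we require the trace of the field to be a multiple of the fundamental mode. For well-posed designs with $j<1$, we obtain the following results.

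- If an obstacle with connected complement satisfies $g\ge0$, then no additional metal, of any size or topology, decreases $j$ (Theorem 3.6(i)).
- The inequality $g\ge0$ and the sign of one derivative, which corresponds to eroding the metal, characterize the global minimizers (Theorem 3.6(ii)). This holds for all relaxed designs if $\Im k^2>0$ or if $k^2$ is below the first Dirichlet eigenvalue $\Lambda$. For real $k^2\ge\Lambda$ we prove it for bounded densities and for obstacles with connected complement. For the other relaxed designs we then exclude only strict nonglobal local minima (Corollary 3.8).
- The admittances of the relaxed designs form a convex set. This set and the minimum of $j$ are given by convex quadratic problems (Theorem 3.7).
- An algorithm which inserts and erodes metal converges to the global minimum (Theorem 4.1). For real $k^2\ge\Lambda$, it needs a fixed uniform background. We give no rate of convergence.

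To our knowledge, these are the first such results for a multidimensional Helmholtz shape optimization problem. They do not cover costs which distinguish between the outputs, or between transmitted and dissipated energy.

The reason behind them is the following. After a rotation of the phase, the field is $a+ib$ and $g$ is a positive multiple of $ab$. If $g\ge0$, conservation of energy confines the field to one quadrant. Kato's inequality [13] then compares it with the field of any other design, however oscillatory.

The relaxed designs are described in section 2. The waveguide problem and the main theorems are the subject of section 3. Section 4 contains the algorithm, and an example showing that traps appear when metal is allowed only in a subdomain. Auxiliary results are proved in section 5.

## 2. A compact set of designs.

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain. The ports $\Gamma_1,\dots,\Gamma_N$ are open segments of $\partial\Omega$ with disjoint closures, and $\Gamma_0$ is the rest of the boundary. Let $\varphi_j>0$ be the first sine mode of $\Gamma_j$, normalized in $L^2(\Gamma_j)$. Each port is declared *modal* or *absorbing*, and $\Gamma_1$ is modal. We set

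$$\mathcal V=\{z\in H^1(\Omega;\mathbb R):\ z=0\text{ on }\Gamma_0,\ z\in\mathbb R\varphi_j\text{ on each modal port }\Gamma_j\},$$

with the inner product $E(y,z)=\int_\Omega\nabla y\cdot\nabla z\,dx$. The number $z_1$ is defined by $z=z_1\varphi_1$ on $\Gamma_1$. A Lipschitz, positively homogeneous function of finitely many elements of $\mathcal V$ belongs to $\mathcal V$, because $\varphi_j\ge0$. It is enough that this function be defined on a closed convex cone containing their values. We write $z^\pm=\max(\pm z,0)$.

Let $X=\Omega\cup\Gamma_1\cup\dots\cup\Gamma_N$, and let $m$ be the area on $\Omega$ plus the length on the ports. The inner product of $H=L^2(X,m)$ is denoted by $(\cdot,\cdot)$. The embedding $\mathcal V\subset L^p(X,m)$ is compact for all $p<\infty$. All forms are extended to complex functions *bilinearly*.

For a compact set $K\subset\Omega$, let $\mathcal V_K$ be the closure of the elements of $\mathcal V$ which vanish near $K$. A *density* is a nonnegative function $q\in L^\infty(X)$. For $f\in H$, we define $G_Kf\in\mathcal V_K$ and $G_qf\in\mathcal V$ by

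$$E(G_Kf,z)=(f,z)\quad\forall z\in\mathcal V_K,\qquad E(G_qf,z)+(qG_qf,z)=(f,z)\quad\forall z\in\mathcal V.$$

A *design* is an element of the closure $\mathcal G$ of the operators $G_q$ in the operator norm of $H$. This is the relaxation of [10], written without capacities. A design is *plain* if it is some $G_q$, or some $G_K$ with $\Omega\setminus K$ connected. The next lemma is proved in section 5.1.

**LEMMA 2.1.** *The set $\mathcal G$ is compact and contains every $G_K$. The $G_K$ for which $K$ is a finite union of disjoint closed discs are dense in $\mathcal G$. Every $G\in\mathcal G$ is symmetric and satisfies*

$$E(Gf,Gf)\le(f,Gf),\qquad\|Gf\|_{L^\infty(X)}\le C\|f\|_H$$

*for real $f$, with $C$ independent of $G$.*

In particular, if $G_n\to G$ and $f_n\to f$ in $H$, then $G_nf_n\rightharpoonup Gf$ in $\mathcal V$. For a design $G$, we set

$$w=G1,\qquad\nu[f](z)=(f,z)-E(Gf,z),\qquad\nu=\nu[1].$$

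The functional $\nu[f]\in\mathcal V'$ is the current carried by the metal. The function $w_0=G_\emptyset1$ is bounded, and it is smooth and positive in $\Omega$. Let

$$\mathcal V_b=\{z\in\mathcal V:\ |z|\le Cw_0\text{ for some }C\},\qquad\mathcal A=\{z/w_0:\ z\in\mathcal V_b\}\subset L^\infty(\Omega).$$

By the stability property of $\mathcal V$, the set $\mathcal A$ is a unital algebra, it is stable under Lipschitz functions, and $\mathcal A\mathcal V_b\subset\mathcal V_b$. It contains the smooth functions which are constant on each port. For $\chi\in\mathcal A$ we have $w_0\nabla\chi\in L^2(\Omega)$.

**LEMMA 2.2.** *Let $G\in\mathcal G$, let $f,f'$ be real and bounded, and let $v=Gf$, $v'=Gf'$.*

(a) *We have $0\le w\le w_0$, $|v|\le\|f\|_\infty w$, and $|\nu[f](z)|\le\|f\|_\infty\,\nu(|z|)$ for $z\in\mathcal V$.*

(b) *For $\chi\in\mathcal A$ we have $\nu[f](\chi v')=\nu[f'](\chi v)$, that is,*

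$$(f,\chi v')-(f',\chi v)=\int_\Omega(v'\nabla v-v\nabla v')\cdot\nabla\chi\,dx.\tag{2.1}$$

(c) *There is a measurable $\vartheta:X\to[0,1]$ with $\vartheta v=v^+$ such that*

$$E(v^+,z)+\nu[f](y)\le(\vartheta f,z)\qquad\forall y,z\in\mathcal V,\quad0\le y\le z.\tag{2.2}$$

*Proof.* First let $G=G_q$, so that $\nu[f](z)=(qv,z)$. Testing with the negative part shows that $G_q$ preserves positivity. Together with $w_0-w=G_\emptyset(qw)$, this gives (a). Part (b) reads $(qv,\chi v')=(qv',\chi v)$. Testing with $\min(v^+/\varepsilon,z)$ and using Lemma 5.1, we obtain

$$E(v^+,z)+(qv^+,z)\le(f1_{\{v>0\}},z),$$

which gives (c).

Now let $G_{q_n}\to G$. Then $v_n\rightharpoonup v$ and $v_n^+\rightharpoonup v^+$ in $\mathcal V$. Hence (a) and (c) pass to the limit, with $\vartheta$ a weak-$*$ limit point of $1_{\{v_n>0\}}$. Since $|v_n|\le Cw_0$, we have $v_n\nabla\chi\to v\nabla\chi$ in $L^2(\Omega)$ and $\chi v_n\rightharpoonup\chi v$ in $\mathcal V$. The same holds for $v_n'$, so (2.1) passes to the limit. $\square$

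The following result and its proof adapt an argument of Dal Maso and Garroni [9] to the port conditions.

**PROPOSITION 2.3.** *The map $G\mapsto G1$ is a homeomorphism from $\mathcal G$ onto a convex subset of $H$.*

*Proof.* Suppose that $G1=G'1=w$. Let $f$ be real and bounded, and set $v=Gf-G'f$ and $J=w\nabla v-v\nabla w$. Then $|v|\le Cw$. Subtracting the two identities (2.1) with $f'=1$ gives

$$(1,\chi v)+\int_\Omega J\cdot\nabla\chi\,dx=0.$$

We take $\chi=v/(w+\varepsilon w_0)$. By Lemma 5.3, the integral is a nonnegative term plus $o(1)$. Thus $\int_\Omega v^2/(w+\varepsilon w_0)\,dx\to0$, and $v=0$. The map is therefore injective, and it is continuous on a compact set.

If $w,w'$ come from densities $q,q'$, then $(1-t)w+tw'$ comes from the density

$$\frac{(1-t)qw+tq'w'}{(1-t)w+tw'},$$

taken to be zero where the denominator vanishes. Convexity follows by closure. $\square$

We use two operations on designs. The *insertion* of a density $q$ is

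$$G\oplus q=(I+Gq)^{-1}G.$$

The inverse exists, because $v+Gqv=0$ implies $(qv,v)=-(qv,Gqv)\le0$ and hence $v=0$. By the $L^\infty$ bound of Lemma 2.1, $G\oplus q$ is jointly continuous when $q$ remains bounded and converges in $H$. Since $G_{q'}\oplus q=G_{q'+q}$, it is a design.

The *erosion* $G^t$, $0\le t\le1$, is the design such that

$$G^t1=w_t:=(1-t)w+tw_0.$$

It is continuous in $(G,t)$ by Proposition 2.3. It replaces a density $q$ by $(1-t)qw/w_t$, so it makes all the metal slightly transparent.

By Gelfand's theorem, the uniform closure of $\mathcal A$ is isomorphic, as an ordered algebra, to the continuous functions on a compact space. The positive functional $\chi\mapsto\nu(\chi w_0)$ is a Radon measure $\tau$ on this space. By Lemma 2.2(a), every bounded $f$ determines $h[f]\in L^\infty(\tau)$ such that

$$\nu[f](z)=\int h[f]\,\frac z{w_0}\,d\tau\qquad\forall z\in\mathcal V_b.\tag{2.3}$$

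Taking the supremum in (2.2) over $y=\chi z$, with $\chi\in\mathcal A$ and $0\le\chi\le1$, we get

$$E(v^+,z)+\int h[f]^+\frac z{w_0}\,d\tau\le(\vartheta f,z)\qquad\forall z\in\mathcal V_b,\quad z\ge0.\tag{2.4}$$

**LEMMA 2.4.** *Let $f_t$ be uniformly bounded complex functions which tend to $f$ in $H$ as $t\downarrow0$. Then*

$$(f,(G^t-G)f_t)=t\int h[f]^2\,d\tau+o(t).$$

*Proof.* Let $v=Gf$, $v_t=G^tf_t$, and $\chi_t=v_t/w_t$. Since $w_t\ge tw_0$, the real and imaginary parts of $\chi_t$ belong to $\mathcal A$. Moreover, $\chi_t$ is uniformly bounded. The currents $\nu^t$ of $G^t$ satisfy $\nu^t[1]=(1-t)\nu$. Lemma 2.2(b) for $G^t$, with $\chi=z/w_t$, gives

$$\nu^t[f_t](z)=(1-t)\,\nu(\chi_tz)\qquad\forall z\in\mathcal V_b.\tag{2.5}$$

The same lemma for $G$ gives $\nu(\chi_tv)=\nu[f](\chi_tw)$. Hence

$$(f,v_t)-(v,f_t)=\nu[f](v_t)-\nu^t[f_t](v)=\nu[f]\big(\chi_t(w_t-(1-t)w)\big)=t\int h[f]\chi_t\,d\tau.$$

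Since $v_t\rightharpoonup v$, the left-hand side of (2.5) tends to $\nu[f](z)$. Thus $\chi_t\rightharpoonup h[f]$ in $L^2(\tau)$, and the result follows. $\square$

## 3. The reflection problem.

Let $k^2=\lambda+i\sigma$ with $\lambda\in\mathbb R$ and $\sigma\ge0$, and let $k_1,\dots,k_N>0$. We always assume that $\sigma>0$ or $N\ge2$, since otherwise all the energy is reflected. Let $\Lambda$ be the first Dirichlet eigenvalue of $\Omega$. The following assumption is made only where it is mentioned.

*Hypothesis* 1. Either $\sigma>0$ or $\lambda<\Lambda$.

The field in the presence of an obstacle $K$ satisfies

$$\begin{cases}\Delta u+k^2u=0&\text{in }\Omega\setminus K,\\ u=0&\text{on }\Gamma_0\cup K,\\ \partial_nu-ik_ju=0&\text{on the absorbing ports},\\ u\in\mathbb C\varphi_j,\quad\int_{\Gamma_j}(\partial_nu-ik_ju)\varphi_j=-2ik_1\delta_{1j}&\text{on the modal ports}.\end{cases}$$

Let $\kappa=k^2$ in $\Omega$ and $\kappa=ik_j$ on $\Gamma_j$. Let $F=-2ik_1\varphi_1$ on $\Gamma_1$ and $F=0$ elsewhere. For $G=G_K$, the weak form of this problem is

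$$u=Gf,\qquad f=\kappa u+F.\tag{3.1}$$

We use (3.1) for every design. A design is *regular* if $I-G\kappa$ is invertible. The regular designs form an open subset of $\mathcal G$, on which $u$ is continuous in $H$ and locally bounded in $L^\infty$. The reflection coefficient and the cost are

$$R=u_1-1,\qquad j(G)=|R|^2.$$

We introduce the forms

$$L(y,z)=E(y,z)-\lambda\int_\Omega yz\,dx,\qquad D(y,z)=\sigma\int_\Omega yz\,dx+\sum_{j\ge2}k_j\int_{\Gamma_j}yz\,dm.$$

The number $(f,\overline u)=(f,G\overline f)$ is real. This gives the energy balance

$$D(u,\overline u)=k_1(1-|R|^2).\tag{3.2}$$

A regular design is *active* if $j<1$. We prove in section 5.2 that, under Hypothesis 1, all designs are regular and $G_\emptyset$ is active.

For an active design, $u_1\ne0$, and we define the *admittance*

$$Y=ik_1-\frac{2ik_1}{u_1}=\beta-i\gamma,\qquad\beta,\gamma\in\mathbb R.$$

By (3.2), $\gamma=D(u,\overline u)/|u_1|^2>0$. A *normalized field* is a complex multiple $U=a+ib$ of $u$ with $|U_1|=1$. It satisfies $a=Gf_a$ and $b=Gf_b$, where

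$$f_a+if_b=\begin{cases}\kappa U&\text{on }X\setminus\Gamma_1,\\ YU&\text{on }\Gamma_1,\end{cases}\qquad D(a,a)+D(b,b)=\gamma.\tag{3.3}$$

We write $\nu_a=\nu[f_a]$, $h_a=h[f_a]$, and $h_b=h[f_b]$.

### 3.1. Variation of the admittance.

It is useful to allow any target $Y_*$ with $\Im Y_*<0$, and to set

$$j_*=\left|\frac{Y-Y_*}{Y-\overline{Y_*}}\right|^2.$$

This cost extends continuously to the inactive regular designs, with the value 1. For $Y_*=-ik_1$ it is $j$. If $Y\ne Y_*$, we can choose the normalized field so that the differential of $j_*$ at $Y$ is

$$\delta Y\longmapsto\rho\,\Im(U_1^2\,\delta Y),\qquad\rho>0.\tag{3.4}$$

This determines $U$ up to its sign. The sublevel sets of $j_*$ below 1 are discs in the $Y$-plane. Hence, for $\Im Y'<0$,

$$\Im\big(U_1^2(Y'-Y)\big)\ge0\quad\Longrightarrow\quad j_*(Y')\ge j_*(Y).\tag{3.5}$$

**PROPOSITION 3.1.** *Let $G$ be active with $Y\ne Y_*$, and let $U$ satisfy* (3.4). *Then*

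$$\frac d{dt}j_*(G\oplus tq)\Big|_{t=0^+}=2\rho\,(q,ab),\qquad\frac d{dt}j_*(G^t)\Big|_{t=0^+}=-2\rho\int h_ah_b\,d\tau.$$

*Proof.* For two active designs, (3.1) gives $(f,(G'-G)f')=(F,u'-u)$. Therefore

$$Y'-Y=-\frac{(f,(G'-G)f')}{u_1u_1'}.$$

If $G'=G\oplus tq$, then $G'-G=-tGqG'$, and so $U_1^2(Y'-Y)=t(q,U^2)+o(t)$. If $G'=G^t$, Lemma 2.4 gives $U_1^2(Y'-Y)=-t\int(h_a+ih_b)^2d\tau+o(t)$. We conclude with (3.4). $\square$

For the cost $j$, the same computation gives

$$g:=2\rho\,ab=k_1^{-1}\Im(\overline Ru^2)=\Re(u\overline p),$$

where $\overline p=-i\overline Ru/k_1$ is the conjugate of the adjoint state. This is the topological gradient of (1.1).

An active design is called *stationary* for $j_*$ if $Y=Y_*$, or if

$$ab\ge0\ \text{ a.e. in }\Omega,\qquad\frac d{dt}j_*(G^t)\Big|_{t=0^+}\ge0.\tag{3.6}$$

By Proposition 3.1, every active local minimizer is stationary.

### 3.2. A bound for all designs.

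Consider $a\in\mathcal V$, a real function $b\in H$, and $\xi\in\mathbb R$ such that

$$a\ge0,\qquad L(a,z)+D(b,z)=\xi z_1\quad\forall z\in\mathcal V.\tag{3.7}$$

These conditions involve only the empty junction.

**LEMMA 3.2.** *Assume* (3.7), *and let $M=D(a,a)+D(b,b)$. The admittance $\beta'-i\gamma'$ of every active design $G'$ satisfies*

$$(\xi-a_1\beta')\sin\theta+a_1\gamma'\cos\theta\le\sqrt{M\gamma'}\qquad\forall\theta\in[0,\pi].\tag{3.8}$$

*If $G'=G_{K'}$, it suffices that the equation in* (3.7) *hold for $z\in\mathcal V_{K'}$.*

*Proof.* By continuity we may take $0<\theta<\pi$. Let $a'+ib'$ be the normalized field of $G'$ whose amplitude on $\Gamma_1$ is $e^{i\theta}$. We apply (2.2) to $v=b'$, with $z=a$ and $y=0$. Since $b'>0$ on $\Gamma_1$, we have $\vartheta=1$ there. By (3.3),

$$L(b'^+,a)\le D(|a'|,a)+a_1(\beta'\sin\theta-\gamma'\cos\theta).$$

On the other hand, (3.7) with $z=b'^+$ gives $L(a,b'^+)=\xi\sin\theta-D(b,b'^+)$. The left-hand side of (3.8) is thus at most

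$$D(|a'|,a)+D(b,b'^+)\le\sqrt{M\gamma'}.$$

If $G'=G_{K'}$, the test function $b'^+$ belongs to $\mathcal V_{K'}$. $\square$

The bound is sharp when $a+ib$ is itself a field.

**LEMMA 3.3.** *Let $U=a+ib$ be a normalized field of an active design, with $U_1=e^{i\alpha}$ and $0\le\alpha\le\pi/2$. Let $\xi b_1=\Re(YU_1)b_1$ and $M=\gamma$. Then* (3.8) *is an equality for $Y'=Y$ and $\theta=\alpha$. Every $Y'=\beta'-i\gamma'$ with $\gamma'>0$ which satisfies* (3.8) *also satisfies $\Im(U_1^2(Y'-Y))\ge0$.*

*Proof.* We have $\Re(YU_1)=\beta\cos\alpha+\gamma\sin\alpha$. For $\theta=\alpha$, the left-hand side of (3.8) is therefore

$$-(\beta'-\beta)\sin\alpha\cos\alpha+\gamma\sin^2\alpha+\gamma'\cos^2\alpha.$$

This equals $\gamma$ when $Y'=Y$. If it is at most $\sqrt{\gamma\gamma'}\le(\gamma+\gamma')/2$, then $(\beta'-\beta)\sin2\alpha-(\gamma'-\gamma)\cos2\alpha\ge0$, as claimed. $\square$

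### 3.3. The field of a stationary design.

Let $U=a+ib$ be a normalized field of an active design, and let $J=a\nabla b-b\nabla a$ be its energy flux. If $\chi\in\mathcal A$ and $\chi U=0$ on $\Gamma_1$, then (2.1) and (3.3) give

$$\int_\Omega J\cdot\nabla\chi\,dx=D(a,\chi a)+D(b,\chi b).\tag{3.9}$$

By a *cutoff* we mean a smooth function $0\le\eta\le1$ which vanishes near $\overline{\Gamma_1}$ and equals 1 on the other ports. Taking $\chi=\eta$ shows that

$$\sigma=0\quad\Longrightarrow\quad J\not\equiv0.\tag{3.10}$$

**LEMMA 3.4.** *Let $G$ be active, and assume that Hypothesis* 1 *holds or that $G$ is plain. If $ab\ge0$ in $\Omega$, then, after replacing $U$ by $-U$ if necessary, $a\ge0$ and $b\ge0$.*

*Proof.* The traces also satisfy $ab\ge0$, so we can assume that $a_1,b_1\ge0$. Let $s=(a+b)^-=a^-+b^-$. Then $s=0$ on $\Gamma_1$, and $|J|\le s(|\nabla a|+|\nabla b|)$ on $\{s>0\}$.

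We take $\chi=s/(s+\varepsilon w_0)$ in (3.9). The left-hand side tends to zero by Lemma 5.3. Hence

$$D(a^-,a^-)+D(b^-,b^-)=0.$$

If $\sigma>0$, this gives $s=0$. If $\sigma=0$, it gives $s\in H_0^1(\Omega)$. Then (2.2), with $v=-(a+b)$, $z=s$, and $y=0$, yields $L(s,s)\le0$. Thus $s=0$ if $\lambda<\Lambda$.

There remains the case where $\sigma=0$ and $G$ is plain. We take $\chi=a^-/(s+\varepsilon w_0)$ in (3.9), and the right-hand side is zero. On $\{s>0\}$ we have $s\nabla a^--a^-\nabla s=-J$. Lemma 5.3 then shows that $J=0$ on this set.

The functions $a,b$ solve one real Schrödinger equation with bounded potential in the connected set $\Omega\setminus K$, where $K=\emptyset$ for a density. If $s\not\equiv0$, then $a/(a+b)$ is constant on a disc of this set. By unique continuation, $a$ and $b$ are linearly dependent. This contradicts (3.10). $\square$

The next proposition is the main step. It shows that the real part of a stationary field solves the equation of the empty junction.

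**PROPOSITION 3.5.** *Let $G$ be active, and let a normalized field satisfy $a\ge0$, $b\ge0$, and $\int h_ah_b\,d\tau\le0$. Then* (3.7) *holds for some $\xi$ such that $\xi b_1=\Re(YU_1)b_1$. Moreover, $a_1>0$.*

*Proof. Step* 1: *the currents are nonnegative and disjoint.* We apply (2.2) to $f=-(f_a+\varepsilon)$, with $y=z\ge0$. Here $v=-(a+\varepsilon w)\le0$, and $\vartheta=0$ on $\{w>0\}$. On $\{w=0\}$ we have $U=0$, so $f_a=0$ by (3.3). Thus $\vartheta f\le0$ and $\nu[f_a+\varepsilon](z)\ge0$. Letting $\varepsilon\to0$, we obtain $\nu_a\ge0$ and $h_a\ge0$. Likewise $h_b\ge0$. The assumption now gives

$$h_ah_b=0\qquad\tau\text{-a.e.}\tag{3.11}$$

*Step* 2: *$\nu_a$ vanishes away from the input.* Let $p_n=(a-nb)^+$. This sequence decreases to $p_\infty=a1_{\{b=0\}}$. By (3.11), $(h_a-nh_b)^+=h_a$. Inequality (2.4) for $v=a-nb$ gives

$$L(p_n,z)+\nu_a(z)+D(\vartheta(b+na),z)\le0$$

for all $z\in\mathcal V_b$ with $z\ge0$ and $z_1=0$. Since $\vartheta=1$ on $\{p_\infty>0\}$, it follows that

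$$L(p_n,z)+\nu_a(z)+nD(p_\infty,z)\le0.\tag{3.12}$$

Let $\eta$ be a cutoff. The choice $z=\eta^2p_n$ gives the Caccioppoli inequality $\|\eta\nabla p_n\|_{L^2(\Omega)}\le C\|p_n\|_{L^2(\Omega)}$. The choice $z=\eta^2w_0$ then gives

$$\nu_a(\eta^2w_0)+nD(p_\infty,\eta^2w_0)\le C\|p_n\|_{L^2(\Omega)},\tag{3.13}$$

with $C$ independent of $n$.

We claim that $p_\infty=0$ in $\Omega$. If $\sigma>0$, this follows from (3.13) as $n\to\infty$, since $\eta$ is arbitrary. If $\sigma=0$, then $L(a,z)=-\nu_a(z)$ for $z\in C_c^\infty(\Omega)$. By (3.12), the function $\min(a,b)=a-p_1$ is a nonnegative supersolution of $-\Delta-\lambda$. By the strong maximum principle, it is either positive a.e. or identically zero. In the second case $ab=0$ and $J=0$, contrary to (3.10). Hence $b>0$ a.e., which proves the claim.

Now (3.13) gives $\nu_a(\eta^2w_0)=0$ for every cutoff. Let $z\in\mathcal V$ be nonnegative and vanish near $\overline{\Gamma_1}$. Since $\nu_a\ge0$, we have $\nu_a(\min(z,nw_0))=0$. The remainder $r_n=(z-nw_0)^+$ tends to zero a.e., and

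$$E(r_n,r_n)=E(z,r_n)-n(1,r_n)\le E(z,r_n).$$

Thus $r_n\rightharpoonup0$ and $\nu_a(z)=0$.

Such functions span a dense subspace of $\{z\in\mathcal V:z_1=0\}$. Indeed, if $z_1=0$, then $z=\eta z+(1-\eta)z$ and $(1-\eta)z\in H_0^1(\Omega)$. Consequently $\nu_a(z)=cz_1$ for a constant $c$. By (3.3), this is (3.7) with $\xi=\Re(YU_1)-c$.

*Step* 3: *the input.* Lemma 2.2(b) gives $\nu[f_b](\chi w)=\nu(\chi b)$ for all $\chi\in\mathcal A$. Hence $b/w_0=h_b\,w/w_0$ holds $\tau$-a.e. By (2.3) and (3.11),

$$cb_1=\nu_a(b)=\int h_ah_b\,\frac w{w_0}\,d\tau=0.$$

This proves that $\xi b_1=\Re(YU_1)b_1$.

Suppose that $a_1=0$. Then $U_1=i$ and $\xi=\gamma>0$. Let $e\in\mathcal V$ satisfy $e\ge0$ and $e_1=1$. We test (3.7) with $\min(a/\varepsilon,e)$, which vanishes on $\Gamma_1$. Since $b\ge0$, Lemma 5.1 gives $L(a,e)\le0$. Therefore $\xi\le D(b,e)$. Replacing $e$ by $(1-\eta)e$ for a suitable cutoff makes $D(b,e)$ arbitrarily small, a contradiction. $\square$

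### 3.4. The global minimum.

We can now prove that the first-order conditions are sufficient.

**THEOREM 3.6.** (i) *Let $K\subset\Omega$ be compact, with $\Omega\setminus K$ connected and $G_K$ active. If $g\ge0$ in $\Omega\setminus K$, then $j(G_{K'})\ge j(G_K)$ for every compact $K'$ such that $K\subset K'\subset\Omega$ and $G_{K'}$ is regular.*

(ii) *Let $G$ be active, and assume that Hypothesis* 1 *holds or that $G$ is plain. Then $G$ minimizes $j$ among all regular designs if and only if it is stationary. In particular, if $G$ is a local minimizer, it is a global one. The same holds for every cost $j_*$.*

*Proof.* We may assume that $Y\ne Y_*$ and that the competing design is active. We choose $U$ as in (3.4).

For (ii), necessity was noted after (3.6). Let $G$ be stationary. By Lemma 3.4, we can take $a,b\ge0$. By Proposition 3.1, $\int h_ah_b\,d\tau\le0$, so Proposition 3.5 applies. Lemmas 3.2 and 3.3 show that every active design satisfies $\Im(U_1^2(Y'-Y))\ge0$. We conclude with (3.5).

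For (i), Lemma 3.4 again gives $a,b\ge0$. The real part of the state equation is the equation in (3.7), with $\xi=\Re(YU_1)$, for all $z\in\mathcal V_K$. Since $\mathcal V_{K'}\subset\mathcal V_K$, Lemmas 3.2 and 3.3 apply to $G_{K'}$. $\square$

To compute the minimum, we define for $\xi\in\mathbb R$

$$\Phi(\xi)=\inf\{D(a,a)+D(b,b):\ (a,b,\xi)\text{ satisfies (3.7)},\ a_1=1\},\tag{3.14}$$

with $\inf\emptyset=+\infty$. This is a convex quadratic problem in which no design appears. If $\sigma>0$, then $b=(\Delta a+\lambda a)/\sigma$ in $\Omega$, and the interior part of the cost is

$$\int_\Omega\big(\sigma a^2+\sigma^{-1}(\Delta a+\lambda a)^2\big)\,dx.$$

Thus (3.14) is a fourth-order obstacle problem. Without the constraint $a\ge0$, it is a minimum principle for a fixed lossy medium, of the kind introduced in [4, 15].

**THEOREM 3.7.** *The set of the admittances of the active designs is the convex set*

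$$\mathcal Y=\big\{\beta-i\gamma:\ \gamma>0,\ \ \gamma^2+\big((\xi-\beta)^+\big)^2\le\gamma\,\Phi(\xi)\ \ \forall\xi\in\mathbb R\big\}.\tag{3.15}$$

*The cost $j$ attains its minimum $r^2$, $0\le r<1$, on the regular designs. This minimum is also the infimum over the regular designs made of finitely many disjoint discs, and*

$$\frac{1+r}{1-r}=\max\Big\{1,\ \sup_{\xi\in\mathbb R}\frac{k_1^2+(\xi^+)^2}{k_1\Phi(\xi)}\Big\}.\tag{3.16}$$

*If $r>0$, the field of every optimal design is a complex multiple of $a+ib$, where $(a,b)$ solves* (3.14) *for some $\xi$ attaining the supremum. If $\sigma=0$ and $\lambda\ge\Lambda$, then $\Phi\equiv+\infty$ and $r=0$.*

*Proof.* Let $S_\xi$ be the convex set defined by the conditions in (3.15) for one value of $\xi$. For $a_1=1$, the supremum over $\theta$ in (3.8) gives $\gamma'^2+((\xi-\beta')^+)^2\le M\gamma'$. Hence all admittances lie in $\mathcal Y=\bigcap_\xi S_\xi$. The assertion on discs follows from Lemma 2.1, since $j$ is continuous on the open set of regular designs. We distinguish two cases.

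*First case: Hypothesis* 1 *holds.* Let $Y_*$, with $\Im Y_*<0$, not be an admittance. The function $j_*$ attains its minimum on the compact set $\mathcal G$. Since $G_\emptyset$ is active, any minimizer $G$ is active, and it is stationary. Lemma 3.4 and Proposition 3.5 provide $(a,b,\xi)$ with $a_1>0$. Set $\xi_*=\xi/a_1$.

The pair $(a,b)/a_1$ is admissible for $\Phi(\xi_*)$, with cost $\gamma/a_1^2$. It is optimal. Indeed, if another admissible pair has cost $M'$, then (3.8) for this pair, with $G'=G$ and $\theta=\alpha$, reads $\gamma/a_1\le\sqrt{M'\gamma}$ by Lemma 3.3.

Thus every point of $S_{\xi_*}$ satisfies (3.8) for $(a,b,\xi)$. By Lemma 3.3 and (3.5),

$$\min_{S_{\xi_*}}j_*=j_*(G)>0.\tag{3.17}$$

Hence $Y_*\notin S_{\xi_*}$, which proves (3.15).

For the hyperbolic metric $|dY|/\gamma$, the distance from $-ik_1$ to $Y$ is $\log\frac{1+|R|}{1-|R|}$. If $\Phi(\xi)<\infty$, the set $S_\xi$ is the union over $s\ge\xi$ of the horodiscs $\gamma^2+(s-\beta)^2\le\gamma\Phi(\xi)$. Its distance to $-ik_1$ is therefore

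$$\Big(\log\frac{k_1^2+(\xi^+)^2}{k_1\Phi(\xi)}\Big)^+.$$

This proves the inequality $\ge$ in (3.16), and equality when $r=0$. If $r>0$, we apply the preceding argument with $Y_*=-ik_1$ to any optimal design. Then (3.17) gives equality at $\xi_*$, and the statement on the field follows.

*Second case: $\sigma=0$ and $\lambda\ge\Lambda$.* We write $L_\lambda$ for $L$. Let $\psi>0$ be the first Dirichlet eigenfunction. By Lemma 5.2,

$$L_\Lambda(\psi,y)<0\qquad\text{if }y\in\mathcal V\setminus H_0^1(\Omega),\quad y\ge0.\tag{3.18}$$

An admissible pair in (3.14) would give $0=L_\lambda(a,\psi)\le L_\Lambda(a,\psi)<0$. Hence $\Phi\equiv+\infty$, and it remains to attain every $Y_*=\beta_*-i\gamma_*$ with $\gamma_*>0$.

It suffices to attain $Y_*$ with a design $G$ for some parameter $\lambda'<\Lambda$. Indeed, for $q=(\lambda-\lambda')1_\Omega$ we have

$$I-(G\oplus q)\kappa=(I+Gq)^{-1}\big(I-G(\kappa-q)\big),\tag{3.19}$$

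so $G\oplus q$ is regular for $\lambda$ and has the same field. We show that every $\lambda'$ close enough to $\Lambda$ is suitable.

Otherwise, there is a sequence $\lambda_n\uparrow\Lambda$ for which $Y_*$ is not attained. By the first case, there are numbers $\xi_n$ and admissible pairs whose cost is at most $C(1+(\xi_n^+)^2)$. After rescaling, we obtain solutions $(a^n,b^n,\xi_n)$ of (3.7) for $\lambda_n$ such that

$$(a_1^n)^2+(\xi_n^+)^2=1,\qquad D(a^n,a^n)+D(b^n,b^n)\le C.\tag{3.20}$$

Let $e\in\mathcal V$ be nonnegative, with trace $\varphi_1$ on $\Gamma_1$ and zero elsewhere. Testing with $a^n-a_1^ne$ gives

$$E(a^n,a^n)\le C\big(1+\|a^n\|_{L^2(\Omega)}^2\big).$$

Suppose that $\|a^n\|_{L^2(\Omega)}\to\infty$ along a subsequence. A weak limit point $\hat a$ of $a^n/\|a^n\|_{L^2(\Omega)}$ is nonzero and nonnegative. By (3.20), it has zero trace and satisfies $L_\Lambda(\hat a,z)=0$ whenever $z_1=0$. It is thus a positive multiple of $\psi$. Taking $z\ge0$ with trace $\varphi_2$ on $\Gamma_2$ and zero elsewhere contradicts (3.18).

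Hence a subsequence of $a^n$ converges weakly to some $a\ge0$, and $L_\Lambda(a,z)=0$ for $z\in H_0^1(\Omega)$. Taking $z=\psi$ and using (3.18), we find that $a\in H_0^1(\Omega)$. Thus $a=c\psi$ with $c\ge0$. It follows that $a_1^n\to0$ and

$$\xi_n=L_{\lambda_n}(a^n,e)\longrightarrow cL_\Lambda(\psi,e)\le0.$$

This contradicts (3.20). $\square$

For the designs left out by Theorem 3.6(ii), we have a weaker conclusion.

**COROLLARY 3.8.** *Let $\sigma=0$ and $\lambda\ge\Lambda$. No regular design with $0<j<1$ is a strict local minimizer of $j$.*

*Proof.* Suppose that $G$ is one. It is then the only minimizer of $j$ on a compact neighborhood $\mathcal N$ made of regular designs. Let $j_\sigma$ be the cost for $k^2=\lambda+i\sigma$. As $\sigma\downarrow0$, $j_\sigma\to j$ uniformly on $\mathcal N$, so the minimizers of $j_\sigma$ on $\mathcal N$ tend to $G$. For small $\sigma>0$ they are active local minimizers, and hence global ones by Theorem 3.6. Thus $\min j_\sigma\to j(G)>0$. But Theorem 3.7 provides a regular design with $j=0$, at which $j_\sigma\to0$. $\square$

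## 4. An algorithm and an example.

### 4.1. Insertion and erosion.

The procedure of [17] only adds metal. We complete it with an erosion and a line search. Assume Hypothesis 1, and extend $g^-$ by zero on the ports. The algorithm is the following.

- Initialization: choose an active design $G_{(0)}$, for instance the empty junction, and set $\ell=0$.
- Repeat, with $G=G_{(\ell)}$:
  1. compute $u$, $w$, and $g=k_1^{-1}\Im(\overline Ru^2)$;
  2. compute the gain
  $$\delta(G)=j(G)-\min_{0\le t\le1}\min\{j(G\oplus tg^-),\,j(G^t)\},$$
  and stop if it is zero;
  3. choose any design $G_{(\ell+1)}$ with $j(G_{(\ell+1)})\le j(G)-\delta(G)/2$, and increase $\ell$.

In step 3 one may keep the result of the line search. By Lemma 2.1, one may also replace it with finitely many disjoint discs.

**THEOREM 4.1.** *Under Hypothesis* 1, *either the algorithm stops at a global minimizer, or $j(G_{(\ell)})$ decreases to the global minimum $r^2$. For each $\varepsilon>0$, the number of iterations needed to reach $j<r^2+\varepsilon$ is bounded uniformly over the initial designs with $j\le1-\varepsilon$.*

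*If $\sigma=0$ and $\lambda\ge\Lambda$, let the algorithm be run for a parameter $\lambda'<\Lambda$ close enough to $\Lambda$. Then the costs of the designs $G_{(\ell)}\oplus(\lambda-\lambda')1_\Omega$ for the original problem reach or tend to zero.*

*Proof.* The function $g^-$ is uniformly bounded on $\mathcal G$ and depends continuously on $G$ in $H$. Insertion and erosion are jointly continuous, so $\delta$ is continuous on $\mathcal G$.

Let $G$ be active with $\delta(G)=0$. The derivative of $j(G\oplus tg^-)$ at $t=0$ is $-\int_\Omega(g^-)^2dx$, so $g\ge0$. The derivative of $j(G^t)$ is also nonnegative. Hence $G$ is stationary, and it is optimal by Theorem 3.6.

It follows that $\delta\ge c(\varepsilon)>0$ on the compact set $\{r^2+\varepsilon\le j\le1-\varepsilon\}$. At most $2/c(\varepsilon)$ iterates belong to this set, which proves the first part. The second part follows from (3.19), because the proof of Theorem 3.7 shows that the minimum for $\lambda'$ is zero. $\square$

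### 4.2. A straight waveguide.

This example shows that Theorem 3.6 fails when metal is allowed only in a subdomain. Let $\Omega=(0,4\pi)\times(0,\pi)$, with modal ports at both ends. Take $k^2=2$, $k_1=1$, and $k_2\ne1$. In the empty guide, $u=\varphi_1(y)(e^{ix}+Re^{-ix})$ with $0<|R|<1$, and

$$g=\varphi_1(y)^2(1-|R|^2)\,\Im(\overline Re^{2ix}).$$

Choose $x_0\in(0,2\pi)$ where $g>0$. Let $\omega$ be the union of two thin slabs around $x=x_0$ and $x=x_0+\pi$. Then $g>0$ in $\omega$, and there is no metal to erode.

Nevertheless, a perfect match is possible in $\omega$. A screen of strength $s\ge0$ across the guide is a limit of densities. It adds $s$ to the local admittance $-\partial_xu/u$ when it is crossed from right to left. Crossing an empty section of length $\pi-d$ in the same direction transforms $Y$ into

$$-\cot d+\frac1{\sin^2d\,(\cot d-Y)}.$$

Let $\beta-i\gamma$ be the admittance just to the right of $x_0+\pi$. For small $d>0$, set $\mu=(\gamma/\sin^2d-\gamma^2)^{1/2}$. Place a screen of strength $\cot d-\beta+\mu$ at $x_0+\pi$, and one of strength $\cot d+\mu/\gamma$ at $x_0+d$. Both strengths are positive. The resulting admittance is $-i$, so $R=0$.

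## 5. Appendix.

### 5.1. Proof of Lemma 2.1.

The operators $G_q$ and $G_K$ are symmetric and satisfy $E(Gf,Gf)\le(f,Gf)$. They map the unit ball of $H$ into one compact set. Let $P_n$ be finite-rank orthogonal projections increasing to the identity. Then $\|(I-P_n)G\|\to0$ uniformly over these operators, and by symmetry so does $\|G-P_nGP_n\|$. The family is therefore relatively compact in norm, and within it strong convergence implies norm convergence. Symmetry and the energy inequality pass to the limit.

Let $v=G_qf$ with $\|f\|_H\le1$. The traces of $v$ on the modal ports are bounded by a constant $M_0$. For $M\ge M_0$, the function $(v-M)^+$ belongs to $\mathcal V$. Testing with it and using $\mathcal V\subset L^6(X)$ gives

$$(M'-M)\,m(\{v>M'\})^{1/6}\le C\,m(\{v>M\})^{1/3},\qquad M'>M\ge M_0.$$

Stampacchia's iteration [14] bounds $v$ from above, independently of $q$. The same applies to $-v$, and the bound passes to the limit.

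Let $K_d$ be the closed $d$-neighborhood of $K$. As $n\to\infty$, the operators of the densities $n1_{K_d}$ converge to the solution operator on $\{z\in\mathcal V:z=0\text{ a.e. on }K_d\}$. As $d\downarrow0$, these subspaces increase, and their union is dense in $\mathcal V_K$. Hence $G_K\in\mathcal G$.

Finally, the resolvent identity and the $L^\infty$ bound give $\|G_q-G_{q'}\|\le C\|q-q'\|_{L^1(X)}$. It thus suffices to approximate step functions carried by squares compactly contained in $\Omega$ and by compact subintervals of the ports. A constant $s$ on such an interval can be replaced by $ns$ on the adjacent rectangle of width $1/n$, because the corresponding forms converge in norm on $H^1(\Omega)$.

For the squares we use the theorem of Cioranescu and Murat [6]; see also [8]. Perforate finitely many disjoint squares $Q_i$ with period $\varepsilon$, by discs of radius $\exp(-2\pi/(s_i\varepsilon^2))$. Then the Dirichlet integral, restricted to functions vanishing on the discs, $\Gamma$-converges in the weak $H^1$ topology to $E(z,z)+\sum_is_i\int_{Q_i}z^2dx$. The recovery sequences can be left unchanged near $\partial\Omega$. The minimizers therefore converge [7], which is the required strong convergence. $\square$

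### 5.2. Regular and active designs.

Assume Hypothesis 1, and let $u=G\kappa u$. Since $(\kappa u,\overline u)$ is real, $\int_X\Im\kappa\,|u|^2dm=0$. If $\sigma>0$, then $u=0$. If $\sigma=0$, then $u\in H_0^1(\Omega)$, and Lemma 2.1 gives $E(u,\overline u)\le\lambda\int_\Omega|u|^2dx$. Since $\lambda<\Lambda$, again $u=0$. By the Fredholm alternative, $G$ is regular.

Let $u$ be the field of $G_\emptyset$. It is not zero, because $G_\emptyset F\ne0$. If $\sigma>0$, (3.2) gives $j<1$. Suppose that $\sigma=0$ and $j=1$. Then $u$ vanishes on all ports but $\Gamma_1$. Hence $u=u_1v$, where $v$ solves the Dirichlet problem with data $\varphi_1$ on $\Gamma_1$ and zero elsewhere. Since $\lambda<\Lambda$, we have $v\ge0$. The state equation gives $L(v,y)=0$ whenever $y_1=0$. This contradicts Lemma 5.2, so $G_\emptyset$ is active.

### 5.3. Three elementary lemmas.

**LEMMA 5.1.** *Let $v,y\in H^1(\Omega)$ be real with $y\ge0$, and let $T_\varepsilon=\min(v^+/\varepsilon,y)$. As $\varepsilon\downarrow0$, $T_\varepsilon$ increases to $y1_{\{v>0\}}$ on $X$, and $\liminf E(v,T_\varepsilon)\ge E(v^+,y)$.*

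*Proof.* The first statement is immediate. The second follows from

$$E(v,T_\varepsilon)=\int_{\{v>\varepsilon y\}}\nabla v\cdot\nabla y\,dx+\frac1\varepsilon\int_{\{0<v\le\varepsilon y\}}|\nabla v|^2dx.\qquad\square$$

**LEMMA 5.2.** *Let $v\in H^1(\Omega)$ be a nonzero, nonnegative solution of $\Delta v+\lambda v=0$. Let $y\in\mathcal V$ be nonnegative, with a nonzero trace carried by ports on which $v$ vanishes. Then $L(v,y)<0$.*

*Proof.* Choose a smooth function $0\le\zeta\le1$, supported near an interior point of one of these ports, such that $\zeta y$ has a nonzero trace. Near this point $v$ is smooth, and $\partial_nv<0$ by Hopf's lemma. Hence $L(v,\zeta y)<0$. The function $\min(v/\varepsilon,(1-\zeta)y)$ belongs to $H_0^1(\Omega)$. Testing the equation with it and using Lemma 5.1 gives $L(v,(1-\zeta)y)\le0$. $\square$

**LEMMA 5.3.** *Let $v,s\in\mathcal V_b$ satisfy $|v|\le Cs$, and let $\chi_\varepsilon=v/(s+\varepsilon w_0)$. Let $J$ be a vector field with $|J|\le sA$ on $\{s>0\}$, where $A\in L^2(\Omega)$. Then, as $\varepsilon\downarrow0$,*

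$$\int_\Omega J\cdot\nabla\chi_\varepsilon\,dx=\int_\Omega\frac{J\cdot(s\nabla v-v\nabla s)}{(s+\varepsilon w_0)^2}\,dx+o(1).$$

*Proof.* Both integrands vanish a.e. on $\{s=0\}$. Their difference is $\varepsilon J\cdot(w_0\nabla v-v\nabla w_0)/(s+\varepsilon w_0)^2$. Its modulus is at most

$$A|\nabla v|\,\frac{\varepsilon sw_0}{(s+\varepsilon w_0)^2}+C\varepsilon A|\nabla w_0|,$$

whose integral tends to zero by dominated convergence. $\square$
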